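# Reinforcement Learning When Soft Clusters Represent Only the Optimal Q-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact representation is usually chosen because it can express the optimal Q-values. Most fast learning guarantees need more: either the dynamics are restricted or the clusters do not overlap. We study episodic reinforcement learning (RL) with horizon $H$, arbitrary stochastic dynamics and any finite number of actions. We assume that a known soft aggregation, or another piecewise linear architecture, approximates $Q^*$ with bounded parameters and a known uniform error $\zeta$. We prove that 1) with $B$ cells per stage and $d$ features per cell, the regret over $T$ episodes is at most $(dH)^{O(d)}\sqrt{BT}+6H\zeta T$, up to a factor of the form $(\log)^{O(d)}$ in the first term; 2) if $Q^*$ is $\nu$-Hölder in $m$ dimensions, the optimal regret exponent $(\nu+m)/(2\nu+m)$ is attained for every known $\nu>0$, with polynomial dependence on $H$ for fixed $m$ and $\nu$; and 3) if one $d$-dimensional parameter represents $Q^*$ exactly at all stages and start states are i.i.d., then $2^{O(d)}\tilde O(H^3/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy. The last bound matches the known exponential lower bound in its dependence on $d$. All the results count episodes and make no claim about computation.

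## 1 INTRODUCTION

Singh, Jaakkola & Jordan (1995) introduced soft state aggregation and proved that Q-learning converges with it. They also proposed a heuristic for adapting the clusters, and left continuous state spaces for later work. Their limit is an average over overlapping clusters, so it can give the wrong policy even when the clusters represent $Q^*$ exactly (see Section 1.1). This leaves a basic question: if the representation can express $Q^*$, and nothing else is known, how quickly can an agent learn to act optimally?

For hard aggregation the answer is known (Dong, Van Roy & Zhou, 2019). For overlapping clusters, or equivalently linear features, polynomial guarantees assume more, such as deterministic transitions (Wen & Van Roy, 2013), linear transitions (Jin *et al.*, 2020), approximate closure under Bellman backups (Zanette *et al.*, 2020), or a linear $V^*$ as well (Du *et al.*, 2021). Without such assumptions, $2^{\Omega(\min\{d,H\})}$ samples can be necessary with $d$ features (Weisz, Amortila & Szepesvári, 2021; Wang, Wang & Kakade, 2021). Searching a net of parameters takes $(H/\epsilon)^{O(d)}$ episodes when the parameters are bounded. We know of no earlier general bound of the form $f(d)\,\mathrm{poly}(H,1/\epsilon)$.

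Continuous spaces show the same division. Hard aggregation handles a Lipschitz $Q^*$ with arbitrary dynamics (Song & Sun, 2019; Sinclair, Banerjee & Yu, 2021). Results that profit from higher smoothness require it of the transitions or of the Bellman operator (Maran *et al.*, 2024a, 2024b).

We obtain three results that place no restriction on the dynamics: 1) an adaptive aggregation algorithm whose regret, for a fixed amount of overlap, has the same form as that of hard aggregation, up to logarithms and a polynomial in $H$; 2) the optimal regret exponent for a Hölder-smooth $Q^*$ of any known order; and 3) a sample complexity of $2^{O(d)}\tilde O(H^3/\epsilon^2)$ when all stages share one parameter vector and start states are i.i.d. The third result also covers discounted problems with restarts.

**Problem Definition and Notation:** An episode is a sequence $s_1,a_1,r_1,\dots,s_H,a_H,r_H$ generated by an unknown Markovian decision process (MDP). The state space is arbitrary, and each state records its stage. The action set is finite, and its size enters none of our theorems. Payoffs are nonnegative, and their total from any state onward is at most 1. We write $z=(s,a)$ and $G_h=\sum_{j\ge h}r_j$. The optimal values are $Q^*$ and $V^*$, and all value functions vanish at stage $H+1$. The regret over $T$ episodes is

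$$\mathrm{Reg}(T)=\sum_{i=1}^T\big(V^*(s_1^i)-G_1^i\big).$$

Norms are Euclidean, $\|x\|_\Lambda^2=x^\top\Lambda x$, and $x^+=\max\{x,0\}$. Ties are broken by a fixed rule.

We use one concentration bound, that of Azuma and Hoeffding. If each of $k$ martingale differences is conditionally confined to an interval of length $\rho$, then their sum exceeds $\rho\sqrt{k\iota/2}$ with probability at most $e^{-\iota}$. This also holds for the first $k$ terms of a predictably selected subsequence, padded with zeros if it is shorter.

## 1.1 FUNCTION APPROXIMATION: OVERLAPPING CLUSTERS

The state-action pairs of each stage are divided into at most $B$ *cells*. The agent knows the cell $c(z)$ of every pair and a feature vector $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$. Our assumption is that, for known $W\ge1$ and $\zeta\in[0,1]$, there are unknown vectors $\theta^*_c$ with

$$\|\theta^*_c\|\le W,\qquad |Q^*(z)-\phi(z)\cdot\theta^*_{c(z)}|\le\zeta\quad\text{for all }c\text{ and }z.\tag{1}$$

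We call the parameter *shared* if one vector $\theta^*$ serves for all cells and stages.

A soft aggregation represents values as $\sum_xP(x|z)\theta(x)$, where $P(x|z)$ is the probability that $z$ belongs to cluster $x$. Clustering states and keeping one value per action is a special case. With $M$ clusters in all, this is the shared model with $d=M$. If each pair belongs to at most $d$ clusters, we can instead group pairs into cells according to the clusters they use. Conversely, any $d$ features form a soft aggregation with $2d$ clusters: take $P(\pm j|z)=(1\pm\phi_j(z))/(2d)$ and $\theta(\pm j)=\pm d\theta_j$.

Ordinary Q-learning on the clusters does not exploit Equation 1. Take $H=1$ and two equally likely states, which belong to the first of two clusters with probabilities $3/4$ and $1/4$. Let action 1 pay that probability and let action 2 pay $2/3$. The representation is exact. With uniformly sampled actions, however, the cluster values of action 1 converge to $5/8$ and $3/8$. The greedy policy therefore never takes action 1, although it is optimal in the first state.

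## 2 A GENERAL PREDICTION THEOREM

An optimistic agent receives two signals about $Q^*(z)$. The one-step backup is too high on average, and the observed return is too low. We first study prediction from such a pair of signals, without reference to an MDP. The aim is a valid upper estimate that exceeds the upper signal by only a small fraction of the distance between the two signals.

There are $n\le T$ rounds. Before round $t$ the learner announces a function $U_t:\mathbb R^d\to\mathbb R$. It then sees a vector $\phi_t$ with $\|\phi_t\|\le1$, followed by two numbers $\ell_t$ and $y_t$. Let $\mathbb E_t$ condition on everything that precedes these two numbers, including $\phi_t$ and the fact that round $t$ takes place. For a fixed $\theta^*$ with $\|\theta^*\|\le W$, assume that $\ell_t$, $y_t$ and $\phi_t\cdot\theta^*$ lie in $[-1,3]$ and that

$$\mathbb E_t\ell_t\le\phi_t\cdot\theta^*\le\mathbb E_ty_t.\tag{2}$$

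Define $\Gamma=\sum_{t\le n}\mathbb E_t[y_t-\ell_t]$. Fix $\beta\in(0,1]$ and $\iota\ge\ln(5WT)$, and put

$$R=21,\qquad\alpha=\frac{\beta}{1260\,d\iota},\qquad N=20\,d\iota^2(3/\alpha)^{d+1}.$$

Let $\mathcal U$ be a set of at most $(3/\alpha)^d$ unit vectors that comes within distance $\alpha$ of every unit vector.

The algorithm fits a rough linear model and aggregates the remaining error. Its clusters are directions in the geometry of the current uncertainty. As the fit improves, the same number of clusters gives a smaller error.

**Bracketed Aggregation (BA) Algorithm:**

Time is divided into *phases* with budgets $C=1,2,4,\dots$ A phase starts with $\Lambda=I/W^2$ and $\theta=0$. It ends after the first round at which its $k$ rounds so far satisfy $\sum(y_t-\ell_t)>C$ or $k\iota>C^2$.

Each phase is divided into *epochs*. An epoch starts by freezing a copy $(\tilde\theta,\tilde\Lambda)$ of $(\theta,\Lambda)$ and setting $q(u)=1$ for all $u\in\mathcal U$. It ends with the phase, or after the first round at which $\det\Lambda>2\det\tilde\Lambda$. Let $\tilde w(\phi)=\|\tilde\Lambda^{-1/2}\phi\|$. The cluster $u(\phi)$ is the point of $\mathcal U$ nearest to $\tilde\Lambda^{-1/2}\phi/\tilde w(\phi)$, with an arbitrary fixed choice for $\phi=0$. Each round has three steps.

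> Step 1: Announce $U_t(\phi)=\tilde\theta\cdot\phi+R\,\tilde w(\phi)\,\big(q(u(\phi))+\alpha\big)$.
>
> Step 2: Let $u=u(\phi_t)$. The current *run* of $u$ consists of the rounds of this epoch assigned to $u$ since $q(u)$ was last set, including round $t$. If its $k$ rounds satisfy
> $$\sum_j\big(U_j(\phi_j)-y_j\big)>3\alpha R\sum_j\tilde w(\phi_j)+3\sqrt{k\iota},\tag{3}$$
> then decrease $q(u)$ by $\alpha$ and end the run.
>
> Step 3: Let $w_t=\|\Lambda^{-1/2}\phi_t\|$. If $w_t>0$, first add $\phi_t\phi_t^\top/(Cw_t)$ to $\Lambda$, and then add $\Lambda^{-1}\phi_t(y_t-\theta\cdot\phi_t)/(Cw_t)$ to $\theta$.

**Theorem 1:** Under the assumptions of this section, with probability at least $1-4T^2e^{-\iota}$, we have $U_t(\phi)\ge\phi\cdot\theta^*$ for all $\phi$ and all $t\le n+1$, and

$$\sum_{t\le n}\big(\min\{U_t(\phi_t),1\}-y_t\big)\le\beta\,\Gamma+11\sqrt{N\iota n}.\tag{4}$$

**Proof:** Appendix A establishes the following properties of the fit.

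(a) There are at most $5\iota$ phases, each with at most $4d\iota$ epochs. In a phase with budget $C$, the sum of $\tilde w(\phi_t)$ over the rounds that are not last in their epoch is at most $5d\iota C$.

(b) With probability at least $1-3T^2e^{-\iota}$, every frozen pair satisfies $\|\theta^*-\tilde\theta\|_{\tilde\Lambda}\le R$, and the budgets of the nonempty phases sum to at most $4\Gamma+24\sqrt{n\iota}$.

Whether a round belongs to a given run is decided before its $y_t$ is seen. Take a union bound over the first round of the run and over $k$. By Equation 2, with probability at least $1-T^2e^{-\iota}$, the first $k$ rounds of every run satisfy

$$\sum_j(\phi_j\cdot\theta^*-y_j)\le3\sqrt{k\iota}.\tag{5}$$

Assume from now on that (b) and Equation 5 hold.

Fix an epoch and put $q^*(u)=u\cdot\tilde\Lambda^{1/2}(\theta^*-\tilde\theta)/R$, which lies in $[-1,1]$. By the choice of $u=u(\phi)$,

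$$\big|\phi\cdot\theta^*-\tilde\theta\cdot\phi-R\,\tilde w(\phi)\,q^*(u)\big|\le\alpha R\,\tilde w(\phi).$$

Consequently

$$R\,\tilde w(\phi)\big(q(u)-q^*(u)\big)\le U_t(\phi)-\phi\cdot\theta^*\le R\,\tilde w(\phi)\big(q(u)-q^*(u)+2\alpha\big).\tag{6}$$

When the test in Equation 3 succeeds, Equations 5 and 6 give

$$\big(q(u)-q^*(u)+2\alpha\big)\sum_j\tilde w(\phi_j)>3\alpha\sum_j\tilde w(\phi_j).$$

Thus $q(u)-q^*(u)>\alpha$ before the decrease. It follows that $q(u)\ge q^*(u)$ always, and Equation 6 proves the first claim. It also follows that each $q(u)$ decreases at most $2/\alpha$ times in an epoch. By (a), there are at most $N$ nonempty runs in all.

Now consider a run of length $k$. Its last round contributes at most 2 to the left side of Equation 4. Its other rounds together did not trigger the test, so they contribute at most $3\alpha R\sum\tilde w(\phi_j)+3\sqrt{k\iota}$, with the sum taken over those rounds. None of them is last in its epoch. Summing over runs and using (a), (b) and the Cauchy–Schwarz inequality, the left side of Equation 4 is at most

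$$3\alpha R\cdot5d\iota\,\big(4\Gamma+24\sqrt{n\iota}\big)+5\sqrt{N\iota n}=\beta\Gamma+6\beta\sqrt{n\iota}+5\sqrt{N\iota n}.$$

This gives Equation 4. $\square$

Several ingredients of BA are borrowed. Aggregating the difference from a reference function is the biased aggregation of Bertsekas (2019). Step 2 follows the pattern of delayed Q-learning (Strehl *et al.*, 2006). The weights in Step 3 adapt the corruption-robust regression of He *et al.* (2022), and the determinant rule is from Abbasi-Yadkori, Pál & Szepesvári (2011). Xie & Jiang (2021) build partitions from candidate value functions in the batch setting.

What Theorem 1 adds is a coefficient $\beta$ that can be made arbitrarily small while the remainder keeps order $\sqrt n$. Robust regression alone gives a coefficient of order $d$, up to logarithms, which compounds exponentially over the stages of an MDP.

## 3 RL AND BRACKETED AGGREGATION

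The agent keeps one copy of BA for each cell, with $\beta=1/H$ and $\iota=\ln(5BHWT^2/\delta)$. At the start of an episode let $U^c$ be the function announced by the copy for cell $c$. Let $\bar Q(z)$ be $U^{c(z)}(\phi(z))+\zeta$, clipped to $[0,1]$, and let $\bar V(s)=\max_a\bar Q(s,a)$. The agent acts greedily with respect to $\bar Q$. After the episode, for each $h$, it gives the copy for $c(z_h)$ the data

$$\phi(z_h),\qquad\ell=G_h-\zeta,\qquad y=r_h+\bar V(s_{h+1})+\zeta.$$

**Theorem 2:** Suppose that Equation 1 holds, and let $\delta\in(0,1)$. The start states may be chosen adversarially from the past. With probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le(3780\,dH\iota)^{d/2+2}\sqrt{BT}+6H\zeta T.\tag{7}$$

**Proof:** Call an episode *sound* if at its start $U^c(\phi)\ge\phi\cdot\theta_c^*$ for all $c$ and $\phi$. In a sound episode $\bar Q\ge Q^*$. Given the history through $z_h$, the mean of $r_h+\bar V(s_{h+1})$ is then at least $Q^*(z_h)$. The mean of $G_h$ is at most $Q^*(z_h)$ under any policy. Hence Equation 2 holds, and the three quantities lie in $[-1,3]$ as required.

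Apply Theorem 1 to each copy, using its data up to, but excluding, the first unsound episode. This is legitimate because soundness is decided before an episode starts and each cell is visited at most once per episode. If the conclusion holds for all copies, its case $t=n+1$ shows that there is no first unsound episode. Thus, with probability at least $1-4BHT^2e^{-\iota}$, all episodes are sound and Equation 4 holds for every copy.

Put $\Delta_h=\bar V(s_h)-G_h$, and let $S_h$ be its sum over the $T$ episodes, with $S_{H+1}=0$. For the data of stage $h$ we have $y-\ell=\Delta_{h+1}+2\zeta$. Since the action is greedy and the episode is sound,

$$\Delta_h\le\min\{U,1\}+\zeta-G_h=\big(\min\{U,1\}-y\big)+\Delta_{h+1}+2\zeta,\tag{8}$$

where $U=U^{c(z_h)}(\phi(z_h))$.

Let $\Gamma_h$ be the sum of $\Gamma$ over the cells of stage $h$. With probability at least $1-He^{-\iota}$, for all $h$,

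$$\Gamma_h\le S_{h+1}+2\zeta T+6\sqrt{T\iota}.$$

The total failure probability is at most $\delta$. Sum Equation 8 over episodes, and apply Equation 4 and the Cauchy–Schwarz inequality to the cells of stage $h$. This gives

$$S_h\le\Big(1+\frac1H\Big)\big(S_{h+1}+2\zeta T\big)+17\sqrt{N\iota BT}.$$

As in Jin *et al.* (2018), these factors accumulate to at most $e$. By optimism,

$$\mathrm{Reg}(T)\le S_1\le6H\zeta T+47H\sqrt{N\iota BT}.$$

Finally, $N=20d\iota^2(3780\,dH\iota)^{d+1}$ and $47H\sqrt{20d\iota^3}\le(3780\,dH\iota)^{3/2}$. $\square$

The factor $\sqrt{BT}$ is needed already for a bandit with $B$ arms. The approximation term contains no factor of $d$, and its order is also necessary when $H\zeta\le1$. To see this, let every state be new, and let an unpredictable one of its two actions pay $\zeta$ and the other pay nothing. Then $Q^*$ is within $\zeta$ of a constant at each stage, and any agent loses $H\zeta/2$ per episode on average.

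**Case 1: Soft Aggregation with Bounded Overlap**

Suppose that at each stage there are $B$ sets of at most $d$ clusters, and that every distribution $P(\cdot|z)$ is supported in one of them. For interpolation on a triangulation in $m$ dimensions, for example, $d=m+1$ and $B$ is the number of simplices.

**Corollary 1:** If such an aggregation approximates $Q^*$ within $\zeta$, with cluster values of magnitude at most a known $W_0\ge1$, then Equation 7 holds with $W=\sqrt d\,W_0$.

**Proof:** Assign $z$ to a set that contains its support, and let $\phi(z)$ list its clustering probabilities on that set. Then Equation 1 holds. $\square$

For fixed overlap this extends the guarantee of Dong *et al.* (2019) from hard to soft clusters, at the cost of higher powers of $H$ and of the logarithm.

**Case 2: Continuous Spaces and a Smooth $Q^*$**

Suppose that each pair has a known position $\psi(z)\in[0,1]^m$, and that $Q^*(z)=f_h(\psi(z))$ at stage $h$. Let $\nu>0$ and $k=\lceil\nu\rceil-1$. Call $f_h$ *$(\nu,L)$-smooth* if its partial derivatives of order at most $k$ are bounded by $L$, and those of order $k$ are $(\nu-k)$-Hölder with constant $L$. Nothing is assumed about the smoothness of the payoffs or the transitions, and the positions need not form a Markov process.

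**Corollary 2:** Let every $f_h$ be $(\nu,L)$-smooth, with $\nu$ and $L\ge1$ known. There is a constant $c$, depending only on $m$ and $\nu$, and an agent for which, with probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le cL\,\big(H\ln(3HLT/\delta)\big)^{c}\;T^{\frac{\nu+m}{2\nu+m}}.$$

The exponent of $T$ cannot be improved, even when $H=1$.

**Proof:** Divide the cube into $B=p^m$ subcubes, where $p=\lceil T^{1/(2\nu+m)}\rceil$. On a subcube with center $x_0$, take as features the $d=\binom{m+k}{m}$ monomials of degree at most $k$ in $\psi(z)-x_0$, divided by $\sqrt d$. Taylor's theorem gives Equation 1 with $W=dL$ and $\zeta=O(Lp^{-\nu})$. If this $\zeta$ exceeds 1, the claimed bound is trivial. Otherwise apply Theorem 2, noting that $\sqrt{BT}$ and $p^{-\nu}T$ both have order $T^{(\nu+m)/(2\nu+m)}$.

The lower bound is the standard one for bandits. Place one action at each of the $p^m$ centers. Give each a Bernoulli payoff of mean $1/2$, except one whose mean is $1/2+c_0p^{-\nu}$. For a small constant $c_0$, these means extend to a $(\nu,L)$-smooth function by a bump supported in one subcube. Since $T(c_0p^{-\nu})^2\le c_0^2p^m$, the lower bound of Auer *et al.* (2002) for this family gives expected regret $\Omega(p^{-\nu}T)$. $\square$

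The reduction to local polynomials is familiar from smooth bandits (Liu, Wang & Singh, 2021) and smooth MDPs (Maran *et al.*, 2024b). Theorem 2 allows it to be used when only $Q^*$ is smooth. Thus, for every order of smoothness, RL with arbitrary dynamics has the same regret exponent as the bandit problem.

## 4 ADAPTIVE PROBING WITH A SHARED PARAMETER

The power of $H$ in Theorem 2 grows with $d$, because BA resolves directions to an accuracy of about $1/H$. When the parameter is shared, a constant resolution is enough. In this section the start states are drawn independently from a fixed distribution. The *loss* of a policy $\pi$ is $\mathbb E[V^*(s_1)-V^\pi(s_1)]$.

**Theorem 3:** Suppose that Equation 1 holds with a shared parameter, and let $\epsilon,\delta\in(0,1)$. There is an agent that uses at most

$$2^{O(d)}\,\frac{H^3}{\epsilon^2}\,\ln^2\frac{2HW}{\epsilon\delta}$$

episodes and, with probability at least $1-\delta$, returns a policy with loss at most $\epsilon+60d^2H^2\zeta$. The constant in $O(d)$ is absolute.

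Weisz *et al.* (2021) construct MDPs with a shared parameter, $\zeta=0$ and exponentially many actions, on which a constant loss requires $2^{\Omega(\min\{d,H\})}$ samples even with a simulator. Taking $H=d$ shows that $2^{O(d)}$ cannot be replaced by $2^{o(d)}$ in any bound that is polynomial in $H$ and $1/\epsilon$ and independent of the number of actions.

For any vector $v$, put $V_v(s)=\max_av\cdot\phi(s,a)$, and let $\pi_v$ choose a maximizing action. The proof rests on two observations. First, running $\pi_v$ tests whether the candidate $\theta^*-v$ underestimates $Q^*$, although the agent does not know which candidate that is. Second, the candidates that pass the test form a convex set, as in the linear programming approach to MDPs (de Farias & Van Roy, 2003). Rejecting any one candidate near the center therefore removes a substantial volume. So $v$ only needs to carry $\theta^*$ somewhere near the center.

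We use three facts about a convex body $K\subset\mathbb R^d$ with centroid at the origin.

- Every half-space whose boundary contains the origin holds at least $1/e$ of the volume of $K$ (Grünbaum, 1960).
- $\operatorname{vol}(K\cap-K)\ge2^{-d}\operatorname{vol}K$ (Milman & Pajor, 2000).
- $-K\subset dK$ (Bonnesen & Fenchel, 1934).

For a convex body $K$ with centroid $b$, let $D=(K-b)\cap(b-K)$, and call $b+D/2$ its *core*.

**Lemma 1:** (a) A closed convex subset of $K$ that does not contain the core has volume at most $(1-2^{-d}/e)\operatorname{vol}K$.

(b) There is a set $\mathcal V$ of at most $22^d$ vectors with the following property. For every $\theta\in K$, the vector $\theta-b$ is a convex combination of at most $d+1$ vectors $v\in\mathcal V$ for which $\theta-v$ lies in the core.

**Proof:** Translate so that $b=0$.

(a) Suppose the subset misses $p\in D/2$. Then it misses a half-space with $p$ on its boundary. The body $p+K/2$ lies in $K$ and has centroid $p$. At least $1/e$ of its volume lies in that half-space.

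(b) Let $\mathcal V$ be a maximal subset of $K+D/4$ in which no difference of distinct points lies in $D/4$. The sets $v+D/8$ are disjoint and lie in $(11/8)K$. Hence $|\mathcal V|\le11^d\operatorname{vol}K/\operatorname{vol}D\le22^d$.

Fix $\theta\in K$ and let $Y=(\theta-\mathcal V)\cap(D/2)$. For each $p\in D/4$, maximality gives a $v$ with $\theta-p-v\in D/4$. Therefore $Y$ meets $p+D/4$. Given any linear functional, choose $p$ to maximize it over $D/4$. By symmetry the functional is nonnegative on $p+D/4$, and hence at some point of $Y$. So no hyperplane strictly separates $Y$ from the origin, and the origin lies in the convex hull of $Y$. Carathéodory's theorem completes the proof. $\square$

The algorithm is a center-of-gravity method (Levin, 1965). Set

$$\sigma_0=\frac{\epsilon}{30d^2H},\qquad\sigma=\sigma_0+2H\zeta,\qquad J=1+\Big\lceil e\,2^dd\ln\frac{120d^2H^2W}{\epsilon}\Big\rceil,$$

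$$\lambda=\ln\frac{5\cdot22^dJ}{\delta},\qquad n=\big\lceil5H\lambda/\sigma_0^2\big\rceil.$$

**Adaptive Probing Algorithm:**

Start with $K$ equal to the ball of radius $2W$ about the origin, and make at most $J$ passes through the following steps. Within a pass, "the core" means the one computed in Step 1.

> Step 1: Compute the centroid $b$ of $K$, its core, and the set $\mathcal V$ of Lemma 1. Let $\mu$ be the law of $s_h$ under $\pi_b$, with $h$ uniform on $\{1,\dots,H\}$.
>
> Step 2: For each $v\in\mathcal V$ run $n$ episodes. In each, draw a uniform $h$, follow $\pi_b$ before stage $h$, and follow $\pi_v$ from stage $h$ onward. Let $X_v(\theta)$ be the average over these episodes of
> $$\mathbf 1\{V_v(s_h)>0\}\sum_{j=h}^H\big(\theta\cdot\phi(z_j)-r_j-V_\theta(s_{j+1})\big).$$
> Use $n$ further episodes to draw a sample $\mathcal S$ of $n$ states from $\mu$. Let $\hat g(u)$ be the average of $V_u(s)^+$ over $\mathcal S$.
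>
> Step 3: Keep only those $\theta\in K$ with $X_v(\theta)\ge-2\sigma$ for all $v\in\mathcal V$, and with $\theta\cdot\phi(s,a)\in[-1,2]$ for all $s\in\mathcal S$ and all $a$. If a point of the core was removed, go to Step 1.
>
> Step 4: Keep only those $\theta\in K$ with $\hat g(\theta-b)\le10d\sigma$. If a point of the core was removed, go to Step 1. Otherwise return $\pi_b$.

Each $X_v$ is concave and $\hat g$ is convex, so $K$ stays closed and convex. If it loses its interior or the passes run out, the agent returns an arbitrary policy.

**Proof of Theorem 3:** The algorithm uses at most $J(22^d+1)n$ episodes, which is within the stated bound. We may assume that $60d^2H^2\zeta\le1$, since every loss is at most 1. Then $\sigma\le1/15$.

*Concentration.* In a given pass, put $u^*=\theta^*-b$ and

$$g(u)=\mathbb E_{s\sim\mu}\min\{3,V_u(s)^+\}.$$

Conditionally on the earlier passes, $u^*$, $\mathcal V$ and $\mu$ are fixed. Replacing $\theta^*\cdot\phi$ by $Q^*$ and $V_{\theta^*}$ by $V^*$ changes $X_v(\theta^*)$ by at most $2H\zeta$. By the Bellman equation, what remains is $1/n$ times a sum of $nH$ martingale differences, each of range at most 2. Here the terms before stage $h$ count as zero. Thus, except with probability $2e^{-\lambda}$,

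$$|X_v(\theta^*)|\le2H\zeta+\sqrt{2H\lambda/n}\le\sigma.\tag{9}$$

Since $3\sqrt{\lambda/(2n)}\le\sigma$, each of the following fails with probability at most $e^{-\lambda}$:

- For a given $v$, $g(v)$ exceeds the average of $V_v(s_h)^+$ over the episodes for $v$ by at most $\sigma$.
- The average of $\min\{3,V_{u^*}(s)^+\}$ over $\mathcal S$ is at most $g(u^*)+\sigma$.
- $g(-u^*)\le\hat g(-u^*)+\sigma$.

With probability at least $1-\delta$, all these statements hold in all passes. Assume that they do.

*The true parameter survives.* We show by induction that $K$ contains the ball of radius $\rho=\sigma/(2H)$ about $\theta^*$. This is true initially. Step 3 preserves it by Equation 9, because $X_v$ is $2H$-Lipschitz and $\zeta+\rho\le1$.

Suppose that Step 4 is reached. For every state,

$$V_{\theta^*}(s)-V_{\theta^*-v}(s)\le V_v(s).$$

In an episode for $v$ we also have $v\cdot\phi(z_j)=V_v(s_j)$ for all $j\ge h$. The sum in Step 2 evaluated at $\theta^*$, minus the same sum evaluated at $\theta^*-v$, is therefore at least

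$$\sum_{j=h}^H\big(V_v(s_j)-V_v(s_{j+1})\big)=V_v(s_h).$$

Multiplying by the indicator and averaging gives

$$X_v(\theta^*)-X_v(\theta^*-v)\ \ge\ \text{the average of }V_v(s_h)^+.\tag{10}$$

The whole core survived Step 3. If $\theta^*-v$ lies in the core, the left side of Equation 10 is at most $3\sigma$, and so $g(v)\le4\sigma$.

By Lemma 1(b), $u^*$ is a convex combination of at most $d+1$ such vectors $v_i$. Hence $V_{u^*}^+\le\sum_iV_{v_i}^+$ pointwise, and

$$g(u^*)\le4(d+1)\sigma\le8d\sigma.\tag{11}$$

Both $\theta^*$ and $b$ satisfy the range constraints of Step 3, so $V_{u^*}\le3$ on $\mathcal S$. The truncation at 3 is therefore inactive there, and $\hat g(u^*)\le9d\sigma$. As $\hat g$ is 1-Lipschitz, Step 4 also preserves the ball.

*The algorithm stops.* By Lemma 1(a), each pass that returns to Step 1 multiplies the volume by at most $1-2^{-d}/e$. There can be at most $e\,2^dd\ln(2W/\rho)\le J-1$ such passes.

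*The returned policy is good.* In the final pass the core survives Step 4, so $\hat g\le10d\sigma$ on $D/2$. At the start of that pass $u^*\in K-b$. The third geometric fact gives $u^*/d\in D$, and thus $-u^*/(2d)\in D/2$. Since $\hat g$ is positively homogeneous,

$$g(-u^*)\le\hat g(-u^*)+\sigma\le21d^2\sigma.\tag{12}$$

Because $\pi_b$ is greedy for $b$, Equation 1 implies

$$V^*(s)-Q^*(s,\pi_b(s))\le\min\big\{1,\ V_{u^*}(s)^++V_{-u^*}(s)^++2\zeta\big\}.$$

Telescoping along an episode shows that the loss of $\pi_b$ is $H$ times the mean of the left side under $\mu$. By Equations 11 and 12, the loss is at most

$$H(29d^2\sigma+2\zeta)\le30d^2H\sigma=\epsilon+60d^2H^2\zeta.\qquad\square$$

The discounted problem studied by Singh *et al.* (1995) has a shared parameter automatically.

**Corollary 3:** Consider an MDP with discount factor $\gamma\in(0,1)$ and payoffs in $[0,1]$, which the agent can restart from a fixed distribution. Suppose that a known soft aggregation of the state-action pairs into $M$ clusters represents $Q^*$ exactly, with $\|\theta^*\|\le W/(1-\gamma)$. Then $2^{O(M)}\tilde O\big((1-\gamma)^{-4}\epsilon^{-2}\big)$ transitions suffice to find, with probability at least $1-\delta$, a stationary policy with loss at most $\epsilon/(1-\gamma)$. Here $\tilde O$ hides a fixed power of $\ln\big(2W/(\epsilon\delta(1-\gamma))\big)$.

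**Proof:** Choose $H=O\big((1-\gamma)^{-1}\ln(2M/(\epsilon(1-\gamma)))\big)$ with $61M^2H^2\gamma^H\le\epsilon/2$. Stop each episode after $H$ steps. At stage $h$, multiply the payoffs by $(1-\gamma)\gamma^{h-1}$ and the features by $\gamma^{h-1}$. Equation 1 then holds with the shared parameter $(1-\gamma)\theta^*$ and $\zeta=\gamma^H$.

Apply Theorem 3 with accuracy $\epsilon/2$. Rescaling the features does not change the greedy action, so the returned policy is stationary. Its discounted loss, multiplied by $1-\gamma$, is at most $\epsilon/2+60M^2H^2\gamma^H+\gamma^H\le\epsilon$. $\square$

## 5 SUMMARY AND FUTURE WORK

Overlapping clusters can represent values more accurately than hard ones, but averaging over them loses that accuracy. We have shown that an agent can recover it without any assumption on the dynamics. For bounded overlap, regret grows as $\sqrt{BT}$ up to logarithms and a polynomial in $H$, and approximation error costs the same order as it does under hard aggregation. This gives the optimal regret exponent whenever $Q^*$ alone is Hölder smooth of a known order. With a shared parameter and i.i.d. start states, the known exponential dependence on the number of features is the only superpolynomial cost in samples.

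Three questions remain open here. We do not know whether the factor $H^{O(d)}$ in Theorem 2 can be replaced by $2^{O(d)}\mathrm{poly}(H)$, even with one separate parameter vector per stage. The lower bound that matches Theorem 3 uses many actions, so better bounds may hold when there are few. Finally, our agents are told $\zeta$, or $\nu$ and $L$, and we have not studied how far this knowledge can be relaxed.

## A Properties of the weighted fit (Theorem 1)

Within a phase, let $\Lambda_t$ and $\theta_t$ be the values before round $t$, and let $\Lambda_{t+1}$ and $\theta_{t+1}$ be the values after its Step 3. Put $\kappa_t=w_t/C$, so that $\det\Lambda_{t+1}=(1+\kappa_t)\det\Lambda_t$.

**Property (a).** Let $\tau$ be the largest eigenvalue of $\Lambda_t$. Since $w_t\ge\|\phi_t\|/\sqrt\tau$, the matrix added in Step 3 has norm at most $\sqrt\tau$. Thus $\sqrt\tau$ grows by at most $1/2$ per round, starting from $1/W$. Over a phase the determinant grows by a factor of at most $(2WT)^{2d}$, and so

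$$\sum_t\log_2(1+\kappa_t)\le3d\iota.$$

Every epoch of the phase except the last doubles the determinant. There are therefore at most $1+3d\iota\le4d\iota$ epochs.

During an epoch, $\Lambda_t\succeq\tilde\Lambda$ and $\det\Lambda_t\le2\det\tilde\Lambda$. These imply $\Lambda_t\preceq2\tilde\Lambda$, so $\tilde w(\phi_t)\le\sqrt2\,C\kappa_t$. If round $t$ is not last in its epoch, then $\kappa_t\le1$, and hence $\kappa_t\le\log_2(1+\kappa_t)$. The sum of $\tilde w(\phi_t)$ over these rounds is at most $3\sqrt2\,d\iota C\le5d\iota C$.

A phase can end only if $C<\max\{4T,\sqrt{T\iota}\}\le4T\iota$. The number of phases is thus at most $2+\log_2(4T\iota)\le5\iota$.

**Property (b).** Define

$$E_t=\|\theta^*-\theta_t\|^2_{\Lambda_t},\qquad e_t=\phi_t\cdot(\theta^*-\theta_t),\qquad\xi_t=y_t-\phi_t\cdot\theta^*.$$

If $w_t>0$, the Sherman–Morrison formula gives $\phi_t^\top\Lambda_{t+1}^{-1}\phi_t=w_t^2/(1+\kappa_t)$. Expanding the square,

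$$E_{t+1}-E_t=\frac{\kappa_t\xi_t^2-2e_t\xi_t-e_t^2}{Cw_t(1+\kappa_t)}\le\frac{16}{C^2}+\frac{2R}{C}\,\eta_t\xi_t,\qquad\eta_t=\frac{-e_t}{Rw_t(1+\kappa_t)}.\tag{13}$$

If $w_t=0$, the inequality holds with $\eta_t=0$. The coefficient $\eta_t$ is determined before $y_t$ is seen. Since $|e_t|\le w_t\sqrt{E_t}$, we have $|\eta_t|\le1$ whenever $E_t\le R^2$.

Take a union bound over intervals of rounds. With probability at least $1-3T^2e^{-\iota}$, every interval of $k$ rounds satisfies

$$\Big|\sum_t\big(y_t-\ell_t-\mathbb E_t[y_t-\ell_t]\big)\Big|\le6\sqrt{k\iota},\qquad\sum_t\mathbf 1\{E_t\le R^2\}\,\eta_t(\xi_t-\mathbb E_t\xi_t)\le3\sqrt{k\iota}.\tag{14}$$

Assume this event. A phase starts with $E_t\le1$. Suppose that its first $k$ rounds do not end it, and that $E_t\le R^2$ before each of them. Then $k\iota\le C^2$ and $\sum(y_t-\ell_t)\le C$. By Equation 2,

$$0\le\mathbb E_t\xi_t\le\mathbb E_t[y_t-\ell_t],$$

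so Equation 14 gives $\sum\mathbb E_t\xi_t\le7C$ and $\sum\eta_t\xi_t\le10C$. Summing Equation 13, the value of $E$ after these rounds is at most

$$1+16+20R=437\le R^2.$$

By induction, $E\le R^2$ at the start of each phase and after every round that does not end one. Pairs are frozen only at such times, which proves the first part of (b).

For the second part, let $n\ge1$ and let $C_*$ be the budget of the last nonempty phase. The budgets sum to less than $2C_*$. If $C_*=1$, the claim is immediate. Otherwise the preceding phase ended, so $C_*/2$ is smaller than either $\sqrt{n\iota}$ or the sum of $y_t-\ell_t$ over that phase. All terms of $\Gamma$ are nonnegative, so by Equation 14 both quantities are at most $\Gamma+6\sqrt{n\iota}$. Hence $2C_*\le4\Gamma+24\sqrt{n\iota}$. $\square$
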